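\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xcolor,mdframed}
\mdfdefinestyle{box}{hidealllines=true,backgroundcolor=black!4}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\In}{\mathbb{N}}
\newcommand{\Out}{\mathbb{M}}
\newcommand{\Hid}{\mathbb{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}

\title{A Short Proof of Universality for\\ Equivariant Multilayer Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equivariant Multilayer Perceptron (MLP) with one regular hidden layer
approximates every continuous function that is equivariant to a finite group.
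Earlier proofs reduce this statement to the classical universal approximation
theorem, which contains all of the analysis. This paper gives a complete proof
in about a page, using only calculus and the density of polynomials. The idea
is to treat all activation functions together: the functions that can be
approximated with \emph{every} continuous non-polynomial activation are closed
under multiplication by an input coordinate. This follows from one integral and
one first derivative. Invariant networks, discontinuous activations, Abelian
groups and high-order hidden layers are covered as consequences.
\end{abstract}

\section{Introduction}
A neural network can be made to respect a symmetry by tying its weights
\citep{wood1996,cohen2016,ravanbakhsh2017}. A universality theorem says that no
continuous symmetric target is put out of reach by doing so. For finite groups,
\citet[Theorems 3.1 and 3.2]{ravanbakhsh2020} proved that one hidden layer is
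enough if the group acts regularly on it. \citet{pacini2025} extend this result
and show that other hidden layers can fail. Our subject is the proof of
Ravanbakhsh's theorem.

The shortest route known to us takes an unconstrained approximating MLP and
averages it over the group \citep[Propositions 2.1 and 2.2]{yarotsky2018}.
Ravanbakhsh follows this route and then verifies that the average has tied
weights. Averaging is also used in recent generalizations
\citep{masulovic2026,maruyama2026}, while related works convert fully connected
networks into convolutional ones \citep{petersen2020,kumagai2020}. These
arguments start from the universality of unconstrained networks. That is the
theorem itself for the trivial group, and it is where the difficulty lies.

Unconstrained universality was established for sigmoids by \citet{cybenko1989}
and \citet{hornik1989}, and for non-polynomial activations by
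\citet{leshno1993}; see also \citet{pinkus1999}. The standard proof reduces to
one variable, convolves the activation with smooth test functions, shows that
the results are not all polynomials, and extracts monomials from derivatives of
all orders in the weight. One can streamline it so as to omit the reduction to
one variable and its appeal to Baire's theorem. The mollifiers, the limit that
recovers the activation from them, and the higher derivatives remain.
\citet{chong2020} gives another proof, through best polynomial approximants and
generalized Vandermonde matrices. Elementary proofs are available for analytic
activations \citep{park2022}, and for sigmoids with three hidden layers
\citep{monico2024}.

\subsection{Summary of Results}
We prove the invariant and equivariant theorems together, for every finite group
and every continuous non-polynomial activation $\sigma$. The only approximation
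result that we cite is that of Weierstrass. The proof rests on the identity
\begin{equation}\label{eq:idea}
 \frac{\partial}{\partial w_n}\int_b^{b+h}\sigma(\w^\top\x+s)\,ds
 = x_n\,\tau(\w^\top\x+b),
 \qquad \tau(z)=\sigma(z+h)-\sigma(z).
\end{equation}
It shows that if $\tau$-networks approximate $f$, then $\sigma$-networks
approximate $x_nf$. For a suitable $h$, the function $\tau$ is again continuous
and non-polynomial, so all monomials are reached for all activations at once. No
mollifier, higher derivative, reduction to one variable, duality or category
argument is needed.

To our knowledge, this simultaneous treatment of all activations is new. Its
ingredients are not. Riemann sums over the bias and differentiation in a weight
come from \citet{leshno1993}. The fact about differences in Step~1 below is
classical, as is its proof by reduction to periodic functions
\citep{frechet1909,debruijn1951}. Step~4 is the averaging of Yarotsky and
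Ravanbakhsh, with the weights indexed as in a group convolution so that
parameter-sharing needs no matrix calculation. A reader who grants unconstrained
universality needs Step~4 alone, and there the gain is only in brevity. The
substantive simplification is that Steps~1--3 replace the theorem which the
earlier proofs import.

\section{Preliminaries}
Let a finite group $\G$ act from the left on finite non-empty sets $\In$ and
$\Out$, which index the inputs and outputs. The actions need not be faithful or
transitive. They extend to vectors by $(g\x)_n=x_{g^{-1}n}$.

\subsection{Equivariance and Parameter-Sharing}
A function $\psi:\R^\In\to\R^\Out$ is \emph{equivariant} if
$\psi(g\x)=g\psi(\x)$ for all $g$ and $\x$. In coordinates,
\begin{equation}\label{eq:equiv}
 \psi_{gm}(g\x)=\psi_m(\x)\qquad\text{for all } g,m,\x.
\end{equation}
It is \emph{invariant} when $\Out$ is a single point. For a matrix $\W$,
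condition \eqref{eq:equiv} is the parameter-sharing rule
\begin{equation}\label{eq:share}
 \W(gm,gn)=\W(m,n)\qquad\text{for all } g,m,n.
\end{equation}
An action is \emph{regular} if it is transitive and has trivial stabilizers. We
identify a regular $\G$-set with $\G$ under left multiplication.

\subsection{Invariant and Equivariant MLPs}
An equivariant MLP with one regular hidden layer and $C$ channels is a function
\begin{equation}\label{eq:net}
 \hat\psi(\x)=\sum_{c=1}^C \W'_c\,\sigma(\W_c\x+b_c\mathbf 1),
\end{equation}
where $\W_c\in\R^{\G\times\In}$ and $\W'_c\in\R^{\Out\times\G}$ obey
\eqref{eq:share}, each $b_c$ is a scalar, and $\sigma:\R\to\R$ is applied
entrywise. The model is \emph{universal} if, for every continuous equivariant
$\psi$, compact $\K\subset\R^\In$ and $\epsilon>0$, some network \eqref{eq:net}
satisfies $\|\hat\psi(\x)-\psi(\x)\|_\infty<\epsilon$ on $\K$.

We call $\sigma$ \emph{admissible} if it is continuous and is not a polynomial.
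We write $\Delta_h\sigma(z)=\sigma(z+h)-\sigma(z)$, and $C(\K)$ for the
continuous real functions on $\K$ with the uniform norm. The \emph{Weierstrass
theorem} states that polynomials are dense in $C(\K)$ for every compact
$\K\subset\R^\In$.

\section{Universality Results}
\begin{mdframed}[style=box]
\begin{theorem}[\citealp{ravanbakhsh2020}]\label{th:main}
For every admissible $\sigma$, the MLP \eqref{eq:net} with one regular hidden
layer is a universal approximator of $\G$-equivariant (invariant) functions.
\end{theorem}
\end{mdframed}

\begin{proof}
Enlarge $\K$ to a cube $[-R,R]^\In$, which $\G$ preserves. For continuous
$\sigma$, let $V_\sigma\subseteq C(\K)$ be the closed linear span of the neurons
$\sigma(\ell)$, where $\ell(\x)=\w^\top\x+b$ ranges over all affine functions.

\medskip\noindent
\emph{Step 1. If $\sigma$ is admissible, so is $\Delta_h\sigma$ for some $h>0$.}
Suppose that every $\Delta_h\sigma$ is a polynomial. Since $\Delta_1z^{k+1}$ has
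degree exactly $k$, there is a polynomial $p$ with $\Delta_1p=\Delta_1\sigma$.
Then $q=\sigma-p$ is continuous and $1$-periodic. Each $\Delta_hq$ is a periodic
polynomial, hence a constant. It is $\le0$ at a maximum of $q$ and $\ge0$ at a
minimum, so it vanishes. Thus $q$ is constant and $\sigma$ is a polynomial, a
contradiction.

\medskip\noindent
\emph{Step 2. If $\tau=\Delta_h\sigma$, then $x_nV_\tau\subseteq V_\sigma$ for
every $n\in\In$.}
Put $\rho(z)=\int_z^{z+h}\sigma(s)\,ds$, so that $\rho'=\tau$. For affine
$\ell$,
\begin{align}
 \frac hk\sum_{j=0}^{k-1}\sigma\Big(\ell+\frac{jh}{k}\Big)
   &\longrightarrow \rho(\ell) &&(k\to\infty),\label{eq:riemann}\\
 \frac{\rho(\ell+tx_n)-\rho(\ell)}{t}=x_n\int_0^1\tau(\ell+stx_n)\,ds
   &\longrightarrow x_n\tau(\ell) &&(t\to0).\label{eq:quot}
\end{align}
Both limits are uniform on $\K$, because $\sigma$ and $\tau$ are uniformly
continuous on bounded intervals. The first gives $\rho(\ell)\in V_\sigma$ for
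every affine $\ell$. As $\ell+tx_n$ is also affine, the second gives
$x_n\tau(\ell)\in V_\sigma$. The claim follows, since multiplication by $x_n$ is
linear and continuous on $C(\K)$.

\medskip\noindent
\emph{Step 3. $V_\sigma=C(\K)$ for every admissible $\sigma$.}
Let $U$ be the intersection of the spaces $V_\sigma$ over all admissible
$\sigma$. It is a closed subspace. It contains $1$, because each $\sigma$ has a
nonzero constant neuron $\sigma(b)$. For admissible $\sigma$, Step~1 provides an
admissible $\tau=\Delta_h\sigma$, and Step~2 gives
\[
 x_nU\subseteq x_nV_\tau\subseteq V_\sigma .
\]
Hence $x_nU\subseteq U$. So $U$ contains all polynomials, and $U=C(\K)$ by the
Weierstrass theorem.

\medskip\noindent
\emph{Step 4. Tying the weights.}
Applying Step~3 to each coordinate of $\psi$, choose
$f(\x)=\sum_c\vv_c\,\sigma(\w_c^\top\x+b_c)$, with $\vv_c\in\R^\Out$, such that
$|f_m-\psi_m|<\epsilon$ on $\K$ for all $m$. Define
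\[
 \W_c(g,n)=\w_c(g^{-1}n),\qquad \W'_c(m,g)=\frac{1}{|\G|}\,\vv_c(g^{-1}m).
\]
Both matrices obey \eqref{eq:share}, since $(ag)^{-1}a=g^{-1}$ for $a\in\G$. We
have $(\W_c\x)_g=\w_c^\top(g^{-1}\x)$, so the network \eqref{eq:net} computes
\[
 \hat\psi_m(\x)=\frac1{|\G|}\sum_{g\in\G}f_{g^{-1}m}(g^{-1}\x).
\]
For $\x\in\K$, the term indexed by $g$ differs by less than $\epsilon$ from
$\psi_{g^{-1}m}(g^{-1}\x)$, which equals $\psi_m(\x)$ by \eqref{eq:equiv}.
Therefore $|\hat\psi_m(\x)-\psi_m(\x)|<\epsilon$.
\end{proof}

When $\Out$ is a point, $\W'_c$ is a multiple of $\mathbf 1^\top$, and
\eqref{eq:net} is exactly the sum-pooling network of
\citet[Theorem 3.1]{ravanbakhsh2020}. Among continuous activations the
hypothesis cannot be weakened. A polynomial $\sigma$ yields only polynomials of
bounded degree, and these do not approximate the equivariant function
$\exp(\sum_nx_n)\mathbf 1$ on a cube.

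\subsection{Universality for Other Activations}
The original statement names no activation, and its proof assumes only that the
unconstrained MLP is universal. Part (i) below is the theorem under exactly that
assumption. Part (ii) needs no such assumption. It covers the class studied by
\citet{hornik1993} and \citet{pinkus1999}, which includes threshold units and
all bounded non-constant monotone activations.

\begin{mdframed}[style=box]
\begin{corollary}\label{cor:act}
The conclusion of Theorem~\ref{th:main} also holds in each of these cases:
\begin{enumerate}
\item[(i)] $\sigma$ is any function for which unconstrained MLPs with one hidden
layer are universal;
\item[(ii)] $\sigma$ is Riemann integrable on every compact interval and does
not agree almost everywhere with a polynomial.
\end{enumerate}
\end{corollary}
\end{mdframed}

\begin{proof}
(i) Once $f$ is chosen, Step~4 uses no property of $\sigma$.

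(ii) The function $S(z)=\int_0^z\sigma(s)\,ds$ is continuous, and $S'=\sigma$ at
each continuity point of $\sigma$, hence almost everywhere. So $S$ is
admissible. By Step~1, $\rho=\Delta_hS$ is admissible for some $h>0$, and
Theorem~\ref{th:main} applies to $\rho$.

The limit \eqref{eq:riemann} is still uniform on $\K$. Indeed, fix a compact
interval $J$ containing $[\ell(\x),\ell(\x)+h]$ for all $\x\in\K$. For each
$\x$, the subdivision used in \eqref{eq:riemann} extends to a partition of $J$
of mesh at most $h/k$. The error is at most the gap between the upper and lower
sums of $\sigma$ on this partition, and the supremum of such gaps tends to zero
with the mesh. Thus a $\rho$-channel with parameters $(\W_c,\W'_c,b_c)$ is the
uniform limit of the sum of the $k$ $\sigma$-channels with parameters
$(\W_c,\frac hk\W'_c,b_c+\frac{jh}k)$, $0\le j<k$.
\end{proof}

\subsection{Universality for Abelian Groups and High-Order Hidden Layers}
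Theorem~\ref{th:main} applies to any finite hidden $\G$-set that contains a
regular orbit, since the weights attached to the other orbits can be set to
zero. This yields the two applications of \citet{ravanbakhsh2020}. We include
their short proofs; the halving argument is from that paper, which attributes it
to an anonymous reviewer.

\begin{mdframed}[style=box]
\begin{corollary}\label{cor:order}
Let $\G$ act faithfully and transitively on $\Hid$, with point stabilizer
$\mathcal H$, and let $\sigma$ be as in Theorem~\ref{th:main} or
Corollary~\ref{cor:act}. A single hidden layer indexed by $\Hid^D$, $D\ge1$,
with the diagonal action, is universal whenever
\[
 D\ \ge\ \min\big\{\,|\Hid|-1,\ 1+\lfloor\log_2|\mathcal H|\rfloor\,\big\}.
\]
For Abelian $\G$, the order $D=1$ is enough. In particular, this holds for CNNs
with full kernels and cyclic padding.
\end{corollary}
\end{mdframed}

\begin{proof}
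We need a $D$-tuple with trivial stabilizer. A shorter tuple will do, as its
entries can be repeated. A permutation that fixes $|\Hid|-1$ distinct points
fixes all of them, which gives the first bound by faithfulness. For the second,
start with one point. While the stabilizer of the tuple is non-trivial, append a
point that it moves. Each addition divides the size of the stabilizer by at
least two, so there are at most $\lfloor\log_2|\mathcal H|\rfloor$ additions.
Finally, the point stabilizers are conjugate. If $\G$ is Abelian they coincide,
and faithfulness makes them trivial.
\end{proof}

The condition $D\ge\log_2|\mathcal H|$ printed in
\citet[Theorem 3.3]{ravanbakhsh2020} does not count the starting point. For the
symmetric group on three points, $|\mathcal H|=2$, yet $\Hid^1$ has no regular
orbit. This does not affect the main theorem.

\end{document}
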